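# A Short Proof of the Effective Gram Matrix Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Chaudhari (2025) showed that, under gradient flow, the difference between the leave-one-out loss and the training loss is a quadratic form in the residual at initialization. The matrix of this form, the "effective Gram matrix", is positive semi-definite. We give a short proof of their theorem. Omitting a sample changes the velocity of the flow by a multiple of that sample's centered gradient, and centering is an orthogonal projection. The term that drives the loss difference is therefore a squared norm, and one integration yields both the identity and the positivity. The proof covers all smooth predictors and losses, and every time at which the integral defining the matrix exists. We also determine these times, provided the per-sample gradients at initialization are not all equal, and give an example in which no positive semi-definite matrix can satisfy the identity late in training.

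**Keywords:** generalization gap, effective Gram matrix, gradient flow, leave-one-out, centering projection

## 1 Introduction

Consider a dataset of two samples whose loss gradients at the current weights are $g_1$ and $g_2$. Gradient flow moves with velocity $-(g_1+g_2)/2$. Withholding the first sample changes this velocity by $(g_1-g_2)/2$, so it changes the time derivative of the loss on that sample by $g_1\cdot(g_1-g_2)/2$. This number can have either sign. But its average with the corresponding number for the second sample is a square, $\|g_1-g_2\|^2/4$.

The same thing happens for $n$ samples, and it explains the main theorem of Yang and Chaudhari (2025, Section 3.4). They study a leave-one-out estimate $\bar\Delta(t)$ of the generalization gap and prove that

$$\bar\Delta(t)=\vec r(0)^\top K(0,t)\,\vec r(0),\qquad K(0,t)\succeq0,$$

where $\vec r(0)$ is the initial residual and $K(0,t)$ is an explicit integral along the training trajectory. Their proof is elementary but indirect. It derives a differential equation for each sample, averages these equations, converts the forcing term into the trace of a gradient covariance, converts the trace into a quadratic form, and then proves positivity separately.

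### 1.1 Contributions of this paper

We prove the same theorem, with the same matrix, from a single identity,

$$\frac{d\bar\Delta}{dt}+\bar c\,\bar\Delta=\|V\vec r(0)\|^2 .$$

Here $\bar c$ is the contraction factor of Yang and Chaudhari, and $V$ is an explicit matrix whose Gram matrix is visibly the one being integrated in $K(0,t)$. The argument needs no per-sample contraction factors, covariance matrix, expansion of double sums or Cauchy–Schwarz inequality. It is given in full in Sections S.1.1 and S.1.2, and uses only calculus and uniqueness for ordinary differential equations.

The factor $\bar c$ is a ratio with denominator $\bar\Delta$, which vanishes at $t=0$ and may vanish again later. The original proof integrates $\bar c$ without examining these points. We show that the zero at $t=0$ requires no additional hypothesis, whereas a later zero is a real obstruction.

## 2 Preliminaries

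We use the definitions of Yang and Chaudhari, with their subscript $n$ suppressed. Fix samples $z_i=(x_i,y_i)$ for $i=1,\dots,n$, with $n\ge2$. A predictor $f(w,x)\in\mathbb R^C$ has weights $w\in\mathbb R^p$, and its gradient $\nabla f$ in $w$ is a $p\times C$ matrix. Let $\ell_i(w)=\ell(f(w,x_i),y_i)$, and let $r(w,z_i)\in\mathbb R^C$ be the gradient of this loss in the output of the predictor, so that

$$\nabla\ell_i(w)=\nabla f(w,x_i)\,r(w,z_i).$$

The only smoothness we use is that $\ell_i$ is $C^2$ and that the derivatives $\nabla f$ and $\nabla r$, which enter the statement, are continuous in $w$.

The full and leave-one-out objectives are $L=\frac1n\sum_j\ell_j$ and $L^{-i}=\frac1{n-1}\sum_{j\ne i}\ell_j$. Their gradient flows start from a common point:

$$\dot w=-\nabla L(w),\qquad \dot w^{-i}=-\nabla L^{-i}(w^{-i}),\qquad w(0)=w^{-i}(0)=w_0. \tag{1}$$

Write $h\big|_a^b=h(b)-h(a)$. The **averaged loss difference** $\bar\Delta$ and the **averaged contraction factor** $\bar c$ are given by

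$$\bar\Delta(t)=\frac1n\sum_i\ell_i\,\Big|_{w(t)}^{w^{-i}(t)},\qquad N(t)=\frac1n\sum_i\nabla\ell_i\cdot\nabla L^{-i}\,\Big|_{w(t)}^{w^{-i}(t)},\qquad \bar c=\frac{N}{\bar\Delta}. \tag{2}$$

Any value may be assigned to $0/0$, since we only use $\bar c\,\bar\Delta=N$.

Along the full trajectory, put $J_i(t)=\nabla f(w(t),x_i)$ and $r_i(t)=r(w(t),z_i)$. The **residual** is the column vector $\vec r=n^{-1/2}(r_1,\dots,r_n)\in\mathbb R^{nC}$. Define two $nC\times nC$ matrices by their blocks,

$$P_{ij}=\nabla r(w(t),z_i)^\top J_j,\qquad F_{ij}=\Big(\delta_{ij}-\frac1n\Big)J_i^\top J_j. \tag{3}$$

The **propagator** $\Omega(t)$ solves $\dot\Omega=-P\Omega/n$ with $\Omega(0)=I$. The **effective Gram matrix** at time $t$ is

$$K(0,t)=\frac1{n-1}\int_0^t\Omega(s)^\top F(s)\,\Omega(s)\,\exp\Big(-\int_s^t\bar c(u)\,du\Big)\,ds. \tag{4}$$

We say that $K(0,t)$ *is defined* if the integrals in (4) exist, that is, $\bar c$ is defined almost everywhere and integrable on $[s,t]$ for each $s\in(0,t]$, and the outer integral converges.

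## 3 Results

The proofs for this section are in Section S.1.

### 3.1 A squared norm drives the averaged loss difference

Let $\Pi$ be the map on $(\mathbb R^p)^n$ that subtracts from each of $n$ vectors their mean. Its blocks are $(\delta_{ij}-\frac1n)I_p$. It is an orthogonal projection, so $\Pi^\top\Pi=\Pi$. Define

$$J=\operatorname{diag}(J_1,\dots,J_n),\qquad V=\frac{\Pi J\,\Omega}{\sqrt{n-1}}.$$

Read from right to left, $V$ carries a residual forward in time, turns it into per-sample gradients, and centers them.

**Lemma 1.** *At every time $t\ge0$,*

$$V^\top V=\frac{\Omega^\top F\,\Omega}{n-1}\qquad\text{and}\qquad\frac{d\bar\Delta}{dt}+N=\|V\vec r(0)\|^2. \tag{5}$$

Neither identity involves $\bar c$, so both hold even where $\bar\Delta$ vanishes.

### 3.2 One integration gives the effective Gram matrix

**Theorem 2** (Yang and Chaudhari, 2025). *Let the loss be smooth and let the weights follow (1). Whenever $K(0,t)$ is defined, it is positive semi-definite and*

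$$\bar\Delta(t)=\vec r(0)^\top K(0,t)\,\vec r(0). \tag{6}$$

*If $K=\lim_{t\to\infty}K(0,t)$ exists, then $\lim_{t\to\infty}\bar\Delta(t)=\vec r(0)^\top K\,\vec r(0)$.*

**Remark 3** (Comparison with the original proof). We keep two ingredients of the original argument, the linear equation for the residual and the integrating factor. Both are built into the definition (4). The other steps change as follows, with section numbers referring to Yang and Chaudhari (2025).

| Step in the original proof | Replacement |
|---|---|
| Derive $n$ equations, each with its own contraction and perturbation factor, and average them (S.2.2, S.2.3) | Differentiate $\bar\Delta$ once |
| Expand the averaged perturbation and the gradient covariance into diagonal and off-diagonal sums, and match them (S.2.3) | $L-L^{-i}=(\ell_i-L)/(n-1)$ |
| Expand the covariance again to identify its trace with $\vec r^{\,\top}F\vec r$ (S.2.6) | $F=J^\top\Pi J$, which is the definition (3) |
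| Expand the quadratic form of $F$ and apply Cauchy–Schwarz (S.2.7) | Not needed, since the integrand is already $V^\top V$ times a positive scalar |

The first change also avoids dividing by the individual loss differences, any of which may vanish while $\bar\Delta$ does not.

### 3.3 Existence of the effective Gram matrix at finite times

The next lemma is not used in the proof of Theorem 2. It identifies the times to which the theorem applies.

**Lemma 4.** *Suppose that the gradients $\nabla\ell_i(w_0)$ are not all equal, and let $T=\inf\{t>0:\bar\Delta(t)\le0\}$, with $\inf\emptyset=\infty$. Then $T>0$, and for $t>0$ the matrix $K(0,t)$ is defined if and only if $t<T$. In that case $\bar c$ is bounded on $(0,t]$.*

## 4 Calculations for two tractable models

Both examples use the squared loss $\ell(\hat y,y)=(\hat y-y)^2/2$ and start from $w_0=0$. The first has $T=\infty$ and the second has $T<\infty$. The calculations are in Section S.2.

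### 4.1 Linear regression on two points

This example is due to Yang and Chaudhari (2025, Section 4.2), and it lets us evaluate the two sides of (6) independently. Let $f(w,x)=w\cdot x$ and let $n\ge4$ be even. Half of the samples equal $(e_1,y_1)$ and half equal $(e_2,y_2)$, where $e_1,e_2$ are orthonormal and $Y=y_1^2+y_2^2>0$. Let $Q$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on each half.

**Lemma 5.** *With $q=(n-2)/(n-1)$, we have $\bar c(t)=q$ for $t>0$, and*

$$\bar\Delta(t)=\frac Y4\big(e^{-qt}-e^{-t}\big),\qquad K(0,t)=\frac{e^{-qt}-e^{-t}}2\,Q+\frac{1-e^{-qt}}{n-2}\,(I-Q).$$

These expressions agree with (6), because $Q\vec r(0)=\vec r(0)$ and $\|\vec r(0)\|^2=Y/2$. The original paper reports $\bar c=q/2$ for this example. The factor of two does not affect its conclusion that $\bar\Delta(t)\to0$.

### 4.2 A quadratic predictor whose loss difference changes sign

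Let $f(w,x)=w^2+xw$ with $w\in\mathbb R$, and take the two samples $z_1=(\frac12,1)$ and $z_2=(-\frac12,1)$.

**Lemma 6.** *In this example $0<T<\infty$, and $\lim_{t\to\infty}\bar\Delta(t)=-(\sqrt{17}-1)/16$.*

For large $t$ the left side of (6) is negative, so no positive semi-definite matrix satisfies the identity. The proviso that $K(0,t)$ be defined, which is tacit in the original statement, therefore cannot be removed by any other interpretation of the integral (4).

## 5 Related Work and Discussion

**The effective Gram matrix.** Theorem 2, the objects in Section 2, the residual equation and the use of an integrating factor are due to Yang and Chaudhari (2025). Theirs is the only earlier proof that we know. The second identity in (5) is their evolution equation with its forcing term written as a square. They also describe the integrand of (4) as a Gram matrix, using the matrix square root of $F$. That description is available only after $F\succeq0$ has been proved, whereas the rectangular factor $\Pi J$ can be read off from (3) and used from the start.

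**Centered gradients and leave-one-out estimates.** The formula for the change in a mean when one observation is deleted is a standard part of the jackknife (Efron, 1982), and the centering projection is equally standard. Liu et al. (2020) and Roberts (2021) relate the growth of the generalization gap in one gradient step to the variance of the gradients. Closest to our calculation, Litman and Guo (2026) use the jackknife formula, and the fact that centered gradients sum to zero, to expand the leave-one-out loss after one step to first order in the step size. We apply the same algebra along the whole flow and use it to factor the matrix (4).

**Gramians along a trajectory.** The integral of the squared output of a linear system is a quadratic form in its initial state. This is the classical construction of the observability Gramian (Brockett, 1970). Lemma 1 exhibits $K(0,t)$ as a weighted Gramian of this kind, with the residual as the state and the centered gradients as the output. The dissipation Gramian of Litman and Guo (2026) is the analogous unweighted object whose output is the mean gradient.

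**Contraction theory.** The factor $\bar c$ is modeled on the contraction rates of Lohmiller and Slotine (1998). Those rates come from a condition on the vector field, while $\bar c$ is defined by dividing by $\bar\Delta$ itself. Accordingly, $K(0,t)\succeq0$ does not by itself show that the leave-one-out loss stays above the training loss. In the setting of Lemma 4, the matrix exists precisely until that inequality first fails.

## S.1 Proofs for Section 3

### S.1.1 Proof of Lemma 1

Definition (3) says that $F=J^\top\Pi J$. Since $\Pi=\Pi^\top\Pi$, this gives the first identity.

Let $g_i=\nabla\ell_i(w)=J_ir_i$, let $\bar g=\nabla L(w)$ be their mean, and put $\vec g=n^{-1/2}(g_1,\dots,g_n)=J\vec r$. By the chain rule,

$$\dot r_i=-\nabla r(w,z_i)^\top\bar g=-\frac1n\sum_jP_{ij}r_j .$$

Thus $\vec r$ and $\Omega\,\vec r(0)$ solve the same linear initial value problem, and so $\vec g=J\Omega\,\vec r(0)$.

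Now differentiate $\bar\Delta$ using (1) and add $N$. The terms evaluated at $w^{-i}$ cancel. Since $L-L^{-i}=(\ell_i-L)/(n-1)$, what remains is

$$\frac{d\bar\Delta}{dt}+N=\frac1n\sum_ig_i\cdot\nabla(L-L^{-i})(w)=\frac1n\sum_i\frac{g_i\cdot(g_i-\bar g)}{n-1}=\frac{\vec g^{\,\top}\Pi\,\vec g}{n-1}=\|V\vec r(0)\|^2.\qquad\blacksquare$$

### S.1.2 Proof of Theorem 2

Fix $t>0$, the case $t=0$ being trivial, and let $D(s)=\exp(-\int_s^t\bar c)$. By Lemma 1,

$$K(0,t)=\int_0^tD\,V^\top V\,ds\succeq0 .$$

On any interval $[a,t]$ where $\bar c$ is integrable, $D$ is absolutely continuous and $\dot D=\bar cD$ almost everywhere. Lemma 1 then gives $\frac d{ds}(D\bar\Delta)=D\,\|V\vec r(0)\|^2$ almost everywhere, and hence

$$\bar\Delta(t)-D(a)\bar\Delta(a)=\int_a^tD\,\|V\vec r(0)\|^2\,ds. \tag{7}$$

If $\bar c$ is integrable on $[0,t]$, take $a=0$. Since $\bar\Delta(0)=0$, this is (6).

It remains to treat a non-integrable singularity of $\bar c$ at $0$, a case that the original proof does not address. As $a\downarrow0$, the right side of (7) tends to $\vec r(0)^\top K(0,t)\,\vec r(0)$, so $D(a)\bar\Delta(a)$ has a limit $b$. Suppose that $b\ne0$. Since $\bar\Delta(a)=O(a)$, the function $D(a)$ is at least a positive multiple of $1/a$ near $0$. But $\operatorname{tr}K(0,t)=\int_0^tD\,\|V\|_F^2\,ds$ is finite and $V$ is continuous, so

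$$0=\|V(0)\|_F^2=\frac{\operatorname{tr}F(0)}{n-1}=\frac1n\sum_i\|J_i(0)\|_F^2 .$$

Then every $\nabla\ell_i(w_0)$ vanishes, all the flows in (1) are constant, and $\bar\Delta\equiv0$, which contradicts $b\neq0$. So $b=0$ and (6) holds.

Letting $t\to\infty$ in (6) gives the last assertion. $\blacksquare$

### S.1.3 Proof of Lemma 4

Both $\bar\Delta$ and $N$ are $C^1$ and vanish at $0$. By Lemma 1, the derivative of $\bar\Delta$ at $0$ is $\|V(0)\vec r(0)\|^2=\|\Pi\vec g(0)\|^2/(n-1)$, which is positive by hypothesis. Hence $T>0$.

If $0<t<T$, then $\bar\Delta(s)/s$ extends to a positive continuous function on $[0,t]$, and $N(s)/s$ is bounded. So $\bar c$ is bounded and continuous on $(0,t]$, and $K(0,t)$ is defined.

Conversely, suppose that $K(0,t)$ is defined for some finite $t\ge T$. Then $K(0,T)$ is defined too, because the two integrands differ on $(0,T]$ by a constant factor. Theorem 2 gives

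$$\bar\Delta(T)=\int_0^T\exp\Big(-\int_s^T\bar c\Big)\,\|V(s)\vec r(0)\|^2\,ds>0,$$

since the integrand is non-negative and is positive for small $s>0$. But $\bar\Delta(T)=0$ by continuity, a contradiction. $\blacksquare$

## S.2 Proofs and Calculations for Section 4

### S.2.1 Proof of Lemma 5

The copies of $z_i$ have total weight $1/2$ in $L$ and $q/2$ in $L^{-i}$. The two input directions are orthogonal, so

$$\nabla\ell_i\cdot\nabla L=\ell_i,\qquad\nabla\ell_i\cdot\nabla L^{-i}=q\,\ell_i .$$

Therefore $\ell_i(w(t))=e^{-t}\ell_i(0)$ and $\ell_i(w^{-i}(t))=e^{-qt}\ell_i(0)$. Since $L(0)=Y/4$, averaging gives the formula for $\bar\Delta$. The second identity also gives $N=q\bar\Delta$, so $\bar c=q$.

Next, (3) gives $P=nQ/2$ and $F=I-Q/2$. Hence

$$\Omega(s)=e^{-s/2}Q+(I-Q),\qquad\Omega(s)^\top F\,\Omega(s)=\tfrac12e^{-s}Q+(I-Q).$$

Multiply the last expression by $e^{-q(t-s)}/(n-1)$ and integrate over $[0,t]$. With $1-q=1/(n-1)$, this yields the formula for $K(0,t)$. $\blacksquare$

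### S.2.2 Proof of Lemma 6

We have $\ell_1(w)=\frac12(w^2+w/2-1)^2$ and $\ell_2(w)=\ell_1(-w)$. So $L$ is even, the full flow stays at $0$, and both training losses equal $1/2$ at all times.

The flow $u=w^{-2}$ solves

$$\dot u=(1-u^2-u/2)(2u+1/2),\qquad u(0)=0 .$$

The right side is positive on $[0,u_*)$ and vanishes at $u_*=(\sqrt{17}-1)/4$, the positive root of $u^2+u/2=1$. Hence $u(t)\to u_*$. By symmetry $w^{-1}=-u$, so

$$\bar\Delta(t)=\frac12\Big(u^2-\frac u2-1\Big)^2-\frac12\;\longrightarrow\;\frac{u_*^2-1}2=-\frac{u_*}4<0 .$$

Thus $T<\infty$. The gradients $\ell_1'(0)=-1/2$ and $\ell_2'(0)=1/2$ differ, so $T>0$ by Lemma 4. $\blacksquare$
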